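# Quantum Communication Advantage in Estimation Is Subexponential on Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed quantum circuits evaluate models of width $N$ with $O(\log N)$ qubits of communication per layer, while classical protocols need $N^{\Omega(1)}$ bits in the worst case. In the known hard instances, one player's data is chosen to fit the other player's weights. We study what remains when the two inputs are independent. Consider any interactive quantum protocol with $c$ qubits of communication and a one-bit output, and any known product distribution on its inputs. We prove that a deterministic classical protocol estimates its acceptance probability to root-mean-square error $\varepsilon$ using $2^{O(\sqrt c)}\,\mathrm{poly}(1/\varepsilon)$ bits. If the quantum players share arbitrary prior entanglement, $2^{O(\sqrt{c\log c})}\,\mathrm{poly}(1/\varepsilon)$ bits suffice. There is no restriction on the number of rounds or the size of the inputs. To our knowledge, the best previous general bound for interactive protocols was $2^{O(c)}$. Consequently, on independent inputs and at constant accuracy, inference with pipelined quantum models of depth $o(\log N)$ takes only $N^{o(1)}$ classical bits. The simulation need not be computationally efficient.

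## 1 Introduction

When a model is split across devices, the features passed between them can dominate the cost of using it. Gilboa, Michaeli, Soudry and McClean [1] showed that quantum messages can reduce this cost exponentially. Their models apply $L$ pairs of unitary layers to a feature vector stored in $O(\log N)$ qubits. At constant accuracy, the loss can be estimated with $O(L\log N)$ qubits of communication. Classical protocols need $N^{\Omega(1)}$ bits already for $L=1$.

The authors of [1] point out that a worst-case bound need not describe the instances met in practice. One feature of the hard instances deserves attention. They come from a promise problem [2] in which Bob's matrix sends Alice's vector close to a prescribed subspace. In machine learning, a test point is usually drawn independently of the data that produced the weights. Does the exponential advantage survive if Alice's and Bob's inputs are independent?

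For a single message it does not [8, 9, 10]. Pipelined models, however, are interactive, and they may encode the data again at every layer. A later message then depends on both inputs, and the one-way arguments do not apply. Since arbitrary unitaries are allowed, the question concerns quantum communication in general.

Our results are as follows.

- Under a known product distribution, the acceptance probability of any $c$-qubit protocol can be estimated on average with $2^{O(\sqrt c)}$ classical bits at constant accuracy. With prior entanglement the bound is $2^{O(\sqrt{c\log c})}$ (Theorem 1). Hence no Boolean function has a bounded-error separation of $c$ qubits versus $2^{\Omega(c)}$ bits under a product distribution (Corollary 1).
- For the models of [1] with independent inputs, $2^{O(\sqrt{L\log N})}$ bits suffice to estimate the loss at constant accuracy and failure probability. For layers with bounded derivatives, the same holds for most entries of the gradient (Corollary 2).
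- At constant accuracy and failure probability, an input distribution that forces $N^{\Omega(1)}$ classical bits for inference requires either depth $\Omega(\log N)$ or $\Omega(\log N)$ bits of mutual information between the players (Corollary 3).

The simulation is subexponential, and we do not prove a polynomial one. In particular, it leaves room for a separation of $\log^2N$ qubits versus $N^{\Omega(1)}$ bits. It does not address sampling or search problems.

## 2 Preliminaries

### 2.1 Pipelined quantum models

**Definition 2.1** (after [1]). Alice holds a unit vector $\psi$ and unitaries $A_1,\dots,A_L$. Bob holds unitaries $B_1,\dots,B_L$. All act in dimension $N'$, with $\log N'=O(\log N)$, and each unitary has $P$ parameters. The loss is
$$\mathcal L=\langle\varphi|\mathcal P_0|\varphi\rangle,\qquad |\varphi\rangle=A_LB_L\cdots A_1B_1|\psi\rangle,$$
where $\mathcal P_0$ is a fixed Pauli matrix.

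We call the inputs *independent* if everything Alice holds is independent of everything Bob holds. For example, Alice's vector and layers may be arbitrary fixed functions of a test point, while Bob's layers are trained on an independent sample. Layers trained jointly across both devices need not satisfy this condition.

**Problem 1 (Inference).** Estimate $\mathcal L$ to additive error $\varepsilon$, with probability at least $1-\delta$ over the inputs.

**Problem 2 (Estimating most of the gradient).** Assume that the derivative of each layer with respect to each of its parameters has operator norm at most $1$. With probability at least $1-\delta$, the owner of each layer must estimate all but a $\delta$ fraction of its $P$ partial derivatives of $\mathcal L$ to error $\varepsilon$.

Problem 2 asks for less than the $L^\infty$ guarantee of [1].

### 2.2 Communication complexity

Exponential separations are known for promise problems [2, 3, 4], and recently for total functions [5]. In the other direction, a $c$-qubit protocol can be simulated with $2^{O(c)}$ bits [6], even with prior entanglement [7].

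Under product distributions, one-way quantum and classical complexity essentially agree. This follows from their relation to VC dimension [8, 9], and Boddu, Jain and Lin [10] proved it for each fixed distribution. That result is the closest predecessor of ours. For interactive protocols, Bottesch, Gavinsky and Klauck [11] studied how complexity depends on the correlation between the inputs, and found a polynomial quantum advantage for Disjointness on independent inputs.

The analogous question for query algorithms on uniformly random strings is the simulation conjecture of Aaronson and Ambainis [12]. It was recently proved with polynomial overhead [13, 14]. That setting provides independent coordinates and low-degree polynomials. A communication protocol provides neither, since the marginal distributions and the local operations are arbitrary.

Throughout, input sets and Hilbert spaces are finite, and no bound depends on the size of the input sets or workspaces. Continuous inputs in Definition 2.1 can be rounded locally to a fine net. A protocol "without entanglement" also has no shared randomness. The *bias* $Q(x,y)\in[-1,1]$ of a protocol is the expectation of its $\pm1$ output. Logarithms are base $2$.

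## 3 Classical simulation on independent inputs

An *ensemble* $\beta$ is a family of vectors $\beta_x$ indexed by a probability space. We write $\rho(\beta)=\mathbb E_x|\beta_x\rangle\langle\beta_x|$, and $\rho_Z(\beta)$ for the same average conditioned on $x\in Z$.

### 3.1 Decoupling two states prepared from the same input

Suppose a test accepts $\alpha_x\otimes\beta_x$ with noticeable probability. After conditioning on a little information about $x$, it must also accept two independently drawn states, with a controlled multiplicative loss.

**Lemma 1 (Rounding).** There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge2$ be an integer and $0<\tau\le1$. Let $\alpha,\beta$ be ensembles on $X$ of vectors of norm at most $1$, in spaces $\mathcal A,\mathcal B$ satisfying one of

- (a) $\dim\mathcal A,\ \dim\mathcal B\le2^{n^2}$;
- (b) $\dim\mathcal A\le2^{n^4}$ and $\dim\mathcal B\le2^{n^2/\log n}$.

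Let $T$ be a linear contraction with $\|T(\alpha_x\otimes\beta_x)\|\ge\tau$ for all $x$. Then some $Z\subseteq X$ satisfies
$$\log\frac1{\Pr[Z]}\le(2^n/\tau)^{C_0},\qquad \mathbb E_{z,z'\in Z}\|T(\alpha_z\otimes\beta_{z'})\|^2\ge2^{-C_0n}\tau^2,$$
where $z,z'$ are independent.

Proof: Appendix B.2.

Rounding separable states by reweighting was developed by Barak, Kothari and Steurer [15], at a cost of about the square root of the dimension. Lemma 1 accepts a loss in value in exchange for a much smaller cost. What matters below is that the loss $2^{C_0n}$ does not depend on $\tau$.

**Definition 3.1.** An ensemble $\beta$ on $X$ is *$(K,\epsilon)$-stable* if every partition of $X$ into at most $2^K$ parts $X_i$ satisfies
$$\sum_i\Pr[X_i]\,\|\rho_{X_i}(\beta)-\rho(\beta)\|_1\le\epsilon .$$

Applying a fixed contraction to all the vectors preserves stability.

**Lemma 2 (Decoupling).** Let $n\ge2$ and $2^{-n^2}\le s\le1/2$, and set
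$$D=2^{(C_0+3)n},\qquad K=\lceil2(2^n/s)^{C_0}\rceil .$$
Let $\beta$ be a $(K,s^2/4)$-stable ensemble of vectors of norm at most $1$ in dimension $d$. Let $\alpha_x$ be density matrices with $\alpha_x\preceq\sigma$ for a fixed operator $\sigma$. Assume one of

- (a) $d,\ \operatorname{rank}\sigma\le2^{n^2}$;
- (b) $d\le2^{n^2/\log n}$ and $\operatorname{tr}\sigma\le2^{n^2}$.

Then
$$\operatorname{tr}\Big(\mathbb E\big[\alpha_x\otimes|\beta_x\rangle\langle\beta_x|\big]-D\;\mathbb E[\alpha_x]\otimes\rho(\beta)\Big)_+\le2Ds .$$

Proof: Appendix B.3.

Since $D$ does not depend on $s$, the additive error can be made much smaller than $1/D$. This lets us use the lemma at every round of a protocol without multiplying the losses.

### 3.2 The simulation

Fix a protocol with $c\ge2$ qubits and bias $Q$, and a product distribution on $X\times Y$. On a rectangle $Z\times W$, with the conditional distribution, define the *row ensemble*
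$$\gamma_x=\tfrac1{\sqrt2}\big(\mathbf 1,\,Q(x,\cdot)\big)\in L_2(W)\oplus L_2(W),$$
and define the column ensemble symmetrically. The rectangle is *$(K,\epsilon)$-stable* if both ensembles are.

**Lemma 3.** A deterministic protocol with $O(Kc/(\epsilon^2\delta))$ bits ends in a $(K,\epsilon)$-stable rectangle with probability at least $1-\delta$.

Proof: Appendix B.4.

For $0<\varepsilon<1$ and a sufficiently large absolute constant $C$, put
$$n=\big\lceil C\big(\sqrt c+\log\tfrac1\varepsilon\big)\big\rceil\ \text{ without entanglement},\qquad n=\big\lceil C\big(\sqrt{c\log c}+\log\tfrac1\varepsilon\big)\big\rceil\ \text{ with it}.$$
Take $D$ and $K$ as in Lemma 2, with $s=D^{-2}2^{-20n}$.

**Lemma 4.** With these parameters, the variance of $Q$ on any $(K,s^2/4)$-stable rectangle is at most $\varepsilon^2/4$.

Proof: Appendix B.5.

The players run Lemma 3 with $\epsilon=s^2/4$ and $\delta=\varepsilon^2/2$, and output the mean of $Q$ on the final rectangle. This costs $2^{O(n)}$ bits. The variance on any rectangle is at most $1$, so Lemma 4 gives our main result.

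**Theorem 1.** Let $Q$ be the bias of an interactive quantum protocol with $c\ge2$ qubits of communication. For every product distribution and every $0<\varepsilon<1$, there is a deterministic classical protocol, depending on the distribution, whose output $\widetilde Q$ satisfies
$$\mathbb E\,\big|\widetilde Q(x,y)-Q(x,y)\big|^2\le\varepsilon^2 .$$
It uses $2^{O(\sqrt c)}\,\mathrm{poly}(1/\varepsilon)$ bits if the quantum protocol has no prior entanglement, and $2^{O(\sqrt{c\log c})}\,\mathrm{poly}(1/\varepsilon)$ bits in general.

**Corollary 1.** Suppose the quantum protocol computes a $\pm1$-valued function $f$ with error probability $\eta$ under a product distribution. Then a deterministic protocol with the cost in Theorem 1 has error at most $2\eta+\varepsilon$ under that distribution.

Indeed, $\Pr[\operatorname{sign}\widetilde Q\ne f]\le\mathbb E|\widetilde Q-f|\le\varepsilon+\mathbb E|Q-f|=\varepsilon+2\eta$.

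## 4 Distributed inference and gradient estimation

The loss in Definition 2.1 is the bias of a protocol with $O(L\log N)$ qubits and no entanglement.

**Corollary 2.** For independent inputs with known distributions, Problems 1 and 2 can be solved with $2^{O(\sqrt{L\log N})}\,\mathrm{poly}(1/\varepsilon,1/\delta)$ classical bits.

Proof: Appendix B.6.

For constant $\varepsilon,\delta$ and $L=o(\log N)$, this is $N^{o(1)}$. The conclusion persists under weak dependence.

**Corollary 3.** If the inputs have a known joint distribution with mutual information at most $k$, Problem 1 can be solved with $2^{O(\sqrt{L\log N}+(k+1)/\delta)}\,\mathrm{poly}(1/\varepsilon)$ classical bits.

Proof: Appendix B.6.

## 5 Discussion

For shallow pipelined models, a polynomial classical lower bound in the width requires dependence between the players' inputs. This holds for every data encoding allowed by Definition 2.1 and every choice of marginal distributions. Applications seeking such an advantage should therefore look to correlated inputs, greater depth, higher precision, or tasks such as sampling.

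The classical protocol uses knowledge of both marginals and unbounded local computation, so the quantum protocol may still be preferable in practice. Two questions remain open here. The first is whether Theorem 1 holds with $\mathrm{poly}(c/\varepsilon)$ bits, which would be a communication analogue of the Aaronson–Ambainis theorem. The second is whether the dependence on the failure probability can be made polylogarithmic. That would extend Corollary 2 to all entries of the gradient when $P=\mathrm{poly}(N)$.

## A Notation and standard facts

Inner products are linear in the second argument. For $\lambda,\zeta\in\mathbb C^r$, we write $\lambda\cdot\zeta=\sum_i\lambda_i\zeta_i$, and $|\lambda|$ is the Euclidean norm. All $L_2$ spaces use probability measures. A kernel is regarded as an operator between such spaces. For an ensemble, $\|\beta\|_{L_2}^2=\mathbb E\|\beta_x\|^2$.

We write $H$ for von Neumann entropy, $I(\cdot:\cdot)$ for mutual information, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity of positive operators. We use the standard entropy inequalities [16] and two further facts.

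**(F1)** The trace norm of the kernel $\langle f_x,\alpha_z\rangle$ equals $F(\rho(f),\rho(\alpha))$ and is at most $\|f\|_{L_2}\|\alpha\|_{L_2}$. If both ensembles are indexed by $Z$, it also equals $\max_U|\mathbb E_x\langle f_x,(U\alpha)_x\rangle|$. Here $U$ ranges over contractions of $L_2(Z)$, applied to each coordinate function of $\alpha$. This is Uhlmann's theorem.

**(F2)** For positive $\rho,\sigma$ and $\theta>0$, some projector $\Pi$ satisfies $\operatorname{tr}\rho(I-\Pi)+\theta\operatorname{tr}\sigma\Pi\le\sqrt\theta\,F(\rho,\sigma)$ [17].

**Normal form of a protocol.** Purify the protocol and use a one-qubit channel. Run it, apply Pauli $Z$ to the output qubit, and run it backwards. This gives unit vectors
$$v_0,\ v_1(x,y),\dots,v_R(x,y)\in\mathcal H_A\otimes\mathbb C^2\otimes\mathcal H_B,\qquad R=O(c),\qquad Q=\langle v_0,v_R\rangle .$$
The vector $v_0$ consists of a fixed shared state $\psi_0$ and the channel state $|0\rangle$. Each step is either an $x$-dependent unitary on $\mathcal H_A\otimes\mathbb C^2$ or a $y$-dependent unitary on $\mathbb C^2\otimes\mathcal H_B$. Expanding the channel in its basis after every step, as in [6, 23], gives contractions $a_\pi(x),b_\pi(y)$ with
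$$v_\ell(x,y)=\sum_{\pi\in\{0,1\}^\ell}\big(a_\pi(x)\otimes b_\pi(y)\big)\psi_0\otimes|\pi_\ell\rangle.\tag{A.1}$$
By (F1), the kernel $Q$ has trace norm at most $2^R$ on every rectangle.

## B Proofs

### B.1 Four auxiliary lemmas

The first lemma uses the matrix multiplicative weights argument, as in [18].

**Lemma 5.** Let $0<\epsilon<1$.

(i) Let $E_1,\dots,E_j$ be Hermitian contractions on $\mathbb C^d$, and let $\rho_i$ be the state proportional to $\exp(\frac\epsilon4\sum_{l<i}E_l)$. If one state $\gamma$ has $\operatorname{tr}E_i(\gamma-\rho_i)\ge\epsilon/2$ for all $i$, then $j\le16\ln d/\epsilon^2$.

(ii) Let $\gamma$ be an ensemble in the unit ball of $\mathbb C^d$, and let $2^{2-k}\le\epsilon$. There is a set $Z$ with $\log(1/\Pr[Z])\le16k\ln(d+1)/\epsilon^2$ such that every Hermitian contraction $E$ satisfies
$$\Pr_{x\in Z}\big[\,|\langle\gamma_x,E\gamma_x\rangle-\operatorname{tr}E\rho_Z(\gamma)|>2\epsilon\,\big]\le2^{1-k}.$$

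*Proof.* (i) By Golden–Thompson, step $i$ increases $\ln\operatorname{tr}\exp(\frac\epsilon4\sum E_l)$ by at most $\frac\epsilon4\operatorname{tr}E_i\rho_i+\epsilon^2/16$. The initial value is $\ln d$, and the final value is at least $\frac\epsilon4\sum_i\operatorname{tr}E_i\gamma$. Comparing them gives the bound.

(ii) Add one coordinate to make the vectors unit vectors. At stage $i$, look for $E_i$ such that $\langle\gamma_x,E_i\gamma_x\rangle>\operatorname{tr}E_i\rho_i+\epsilon/2$ with conditional probability above $2^{-k}$. If one exists, restrict to that event. Part (i), applied to any surviving $\gamma_x$, bounds the number of stages. At termination, each quadratic form lies within $\epsilon/2$ of a constant except with probability $2^{1-k}$. Its mean is within $\epsilon/2+2^{2-k}$ of that constant. ∎

The next lemma is a bounded version of Alberti's formula for fidelity [19].

**Lemma 6.** Let $\rho,\sigma\succeq0$ have traces at most $b$ and fidelity $F$, and let $0<\epsilon\le1$. There is $G$ with $\epsilon I\preceq G\preceq I/\epsilon$ such that
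$$G^{-1}\sigma G^{-1}\preceq\rho+\epsilon^2\sigma,\qquad \operatorname{tr}G\rho\le F+3\epsilon b,\qquad |\operatorname{tr}G^{-1}\sigma-F|\le3\epsilon b .$$

*Proof.* Put $\rho'=\rho+\epsilon^2\sigma$ and $\sigma'=\sigma+\epsilon^2\rho$. On their common support let
$$G=\rho'^{-1/2}(\rho'^{1/2}\sigma'\rho'^{1/2})^{1/2}\rho'^{-1/2},$$
and let $G=I$ elsewhere. The bounds on $G$ follow from $\epsilon^2\rho'\preceq\sigma'\preceq\epsilon^{-2}\rho'$ and monotonicity of the square root.

We have $G\rho'G=\sigma'$ and $\operatorname{tr}G\rho'=\operatorname{tr}G^{-1}\sigma'=F(\rho',\sigma')$. Fidelity is monotone and subadditive in each argument, so $F\le F(\rho',\sigma')\le F+3\epsilon b$. Finally, $\epsilon^2\operatorname{tr}G^{-1}\rho\le\epsilon b$. ∎

**Lemma 7.** Let $\mathcal K$ be the unit ball of a norm on $\mathbb C^r$, and let $\mathcal K^\circ=\{\lambda:|\lambda\cdot\zeta|\le1\text{ for all }\zeta\in\mathcal K\}$. For each $m$ there is a finitely supported probability measure $\nu$ on $\mathcal K\times\mathcal K^\circ$ such that every homogeneous polynomial $p$ of degree $k\le m$ satisfies
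$$p(w)=\binom{k+r-1}{k}\int p(\zeta)\,(\lambda\cdot w)^k\,d\nu(\zeta,\lambda)\qquad\text{for all }w\in\mathbb C^r .$$

*Proof.* Suppose first that $\mathcal K$ has smooth boundary. The Cauchy–Leray formula for convex domains [20] states that, for interior $w$,
$$p(w)=\int_{\partial\mathcal K}p(\zeta)\,(1-\lambda(\zeta)\cdot w)^{-r}\,d\nu(\zeta).$$
Here $\lambda(\zeta)\in\mathcal K^\circ$ is the supporting functional at $\zeta$, and $d\nu=(2\pi i)^{-r}\partial\phi\wedge(\bar\partial\partial\phi)^{r-1}$, with $\phi$ the squared norm. Convexity makes $\nu$ nonnegative. Taking $p=1$ and $w=0$ shows that it has mass $1$. Expand in $w$ and compare terms of degree $k$.

General norms follow by smooth approximation and a weak limit. Only finitely many moments of $\nu$ are involved, so Carathéodory's theorem gives finite support. ∎

The last lemma adapts a perturbation argument from Haagerup's proof of the noncommutative Grothendieck inequality [21].

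**Lemma 8.** For every $\vartheta>0$ there is an integer $M\ge1$ with the following property. Let $V$ be a bilinear form on two matrix algebras, of any sizes, with $\|V\|=V(I,I)=1$. Put $\phi(U)=V(U,I)$ and $\phi'(U')=V(I,U')$. Then all contractions $U,U'$ satisfy
$$|\phi(U)\phi'(U')|^{2M}\;|V(U,U')-\phi(U)\phi'(U')|\le\vartheta .$$

*Proof.* The functionals $\phi,\phi'$ are unital and have norm $1$, so they are states. Let $h,k$ be Hermitian contractions. Expanding $\operatorname{Re}V(e^{ish},e^{\pm isk})\le1$ to second order in $s$ gives
$$|\operatorname{Re}V(h,k)|\le\tfrac12\big(\phi(h^2)+\phi'(k^2)\big).$$
If $k\succeq0$, then $\operatorname{Re}V(e^{ish},I-k)\le1$ gives $s\operatorname{Im}V(h,k)\le\phi'(k)+s^2/2$ for all real $s$. Hence $|\operatorname{Im}V(h,k)|\le\sqrt{2\phi'(k)}$. Splitting a general $k$ into positive and negative parts gives $|\operatorname{Im}V(h,k)|\le2\phi'(k^2)^{1/4}$.

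Suppose $|\phi(U)|,|\phi'(U')|\ge1-\epsilon$, and adjust phases to make both positive. Then $E=U-I$ has $\phi(E^\dagger E),\phi(EE^\dagger)\le2\epsilon$. Thus $E=2(h_1+ih_2)$ for Hermitian contractions with $\phi(h_j^2)\le\epsilon/2$. The same holds for $E'=U'-I$. Therefore
$$V(U,U')-\phi(U)\phi'(U')=V(E,E')-\phi(E)\phi'(E')=O(\epsilon^{1/4}).$$
In the remaining case, the expression in the lemma is at most $2(1-\epsilon)^{2M}$. Choose $\epsilon$ and then $M$. ∎

### B.2 Proof of Lemma 1

We construct a pair of ensembles whose tensor powers have small mutual information. We then show that this mutual information would be large if $T$ were too small on independent pairs.

Fix $\vartheta=2^{-14}$ and the corresponding $M$ from Lemma 8. Put
$$r=\lceil8/(\vartheta\tau)^2\rceil,\qquad\Gamma=(2^n/\tau)^{C_1},$$
where $C_1$ is a sufficiently large absolute constant. In particular, $r\le\Gamma^{1/4}$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $C_1\to\infty$.

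**Step 1: the set $Z$.** Let $\xi_x$ be the unit vector along $T(\alpha_x\otimes\beta_x)$. The bilinear form $\langle\xi_x,T(a\otimes b)\rangle$ has Hilbert–Schmidt norm at most $1$. Separate its $r$ largest singular values:
$$\langle\xi_x,T(a\otimes b)\rangle=f_x(a)\cdot g_x(b)+e_x(a,b).$$
Here $f_x(a)=(\langle f_{x,i},a\rangle)_{i\le r}$ and $g_x(b)=(\langle g_{x,i},b\rangle)_{i\le r}$ are contractions into $\mathbb C^r$. The singular values $s_i$ of $e_x$ satisfy $s_i^2\le1/r$ and $\sum s_i^2\le1$. For $\lambda\in\mathbb C^r$, define $f_x^\lambda$ by $\langle f_x^\lambda,a\rangle=\lambda\cdot f_x(a)$. Then $\|f_x^\lambda\|\le|\lambda|$.

Let $\gamma_x$ be the direct sum of $\alpha_x,\beta_x$ and all $f_{x,i},g_{x,i}$, divided by $\sqrt{2r+2}$. Lemma 5(ii), with $\epsilon=\Gamma^{-61}$ and $k=\Gamma^2+2$, gives a set $Z$ with $\log(1/\Pr[Z])\le\Gamma^{O(1)}$. From now on we condition on $Z$. It has the following property.

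> (C) For fixed linear maps $J,J'$ of norm at most $\Gamma^{20}$, the quantity $\langle J\gamma_x,J'\gamma_x\rangle$ is within $\Gamma^{-20}$ of its mean, except with probability $2^{-\Gamma^2}$.

Call an ensemble *tame* if it equals $J\gamma$ with $\|J\|\le\Gamma^{20}$ and has mean squared norm at most $1+4\Gamma^{-3}$. By (C), a tame ensemble satisfies
$$\mathbb E\|J\gamma_x\|^{2j}\le3\qquad(j\le\Gamma).\tag{B.1}$$
Write $s_0=\mathbb E_{z,z'}\|T(\alpha_z\otimes\beta_{z'})\|^2$. We must bound $s_0$ from below.

**Step 2: an extremal pair.** Let $\mathcal K_0\subset\mathbb C^r$ be the set of vectors $\mathbb E_xf_x((U\alpha)_x)$, as $U$ ranges over contractions of $L_2(Z)$. Define $\mathcal K_0'$ from $g,\beta$ in the same way. Both sets are convex, invariant under phases, and contained in the Euclidean unit ball. By (F1),
$$\max_{\zeta\in\mathcal K_0}|\lambda\cdot\zeta|=F\big(\rho(\alpha),\rho(f^\lambda)\big).\tag{B.2}$$

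Let $\kappa$ be the maximum of $|\zeta\cdot\zeta'|$ on $\mathcal K_0\times\mathcal K_0'$. By (C), for some $x$ every coordinate of $f_x(\alpha_x)$ and $g_x(\beta_x)$ is within $\Gamma^{-20}$ of its mean. Taking both contractions to be the identity gives
$$\kappa\ge\tau-r^{-1/2}-2\sqrt r\,\Gamma^{-20}\ge\tau/2 .$$

A bilinear form on matrix algebras attains its norm at unitaries. Choose maximizers $\zeta_*,\zeta_*'$ arising from unitaries, with $\zeta_*\cdot\zeta_*'=\kappa$. Put $\lambda_*=\zeta_*'/\kappa$ and $\lambda_*'=\zeta_*/\kappa$. Define two polynomials in $(\zeta,\zeta',\eta)\in\mathbb C^r\times\mathbb C^r\times\mathbb C$:
$$\Psi=(\lambda_*\cdot\zeta)(\lambda_*'\cdot\zeta'),\qquad\chi=(\zeta\cdot\zeta'+\eta)/\kappa .$$
Translate the maximizing unitaries to the identity and apply Lemma 8. It gives $|\Psi|^{2M}|\Psi-\chi|\le\vartheta$ on $\mathcal K_0\times\mathcal K_0'\times\{0\}$.

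Let $\mathcal K,\mathcal K'$ be the closed Euclidean $\Gamma^{-3}$-neighborhoods of $\mathcal K_0,\mathcal K_0'$. They are unit balls of norms. On $\mathcal D=\mathcal K\times\mathcal K'\times\{|\eta|\le\vartheta\kappa\}$ we have
$$|\Psi|\le1+\Gamma^{-2},\qquad|\chi|\le2,\qquad|\Psi|^{2M}|\Psi-\chi|\le3\vartheta.\tag{B.3}$$

**Step 3: new ensembles.** The fidelity in (B.2) equals $1$ at $\lambda_*$, and $|\lambda_*|^2\le\Gamma$. Apply Lemma 6 to $\rho(\alpha),\rho(f^{\lambda_*})$ with $\epsilon=\Gamma^{-12}$, obtaining $G_*$. Set
$$u_x=G_*^{-1/2}f_x^{\lambda_*},\qquad a_x=G_*^{-1}f_x^{\lambda_*}.$$
Then $\lambda_*\cdot f_x(a_z)=\langle u_x,u_z\rangle$ and $|\mathbb E\|u_x\|^2-1|\le\Gamma^{-10}$. Moreover, $\rho(a)$ is at most $\rho(\alpha)$ plus a positive operator of trace at most $\Gamma^{-23}$. Both $u$ and $a$ are tame, and the map $\gamma_x\mapsto a_x$ has norm at most $\Gamma^{13}$.

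For $\lambda\in\mathcal K^\circ$, we have $|\lambda|\le\Gamma^3$, and the fidelity in (B.2) is at most $1$. Apply Lemma 6 with $\epsilon=\Gamma^{-9}$ to obtain $G_\lambda$. The ensembles
$$a_z^\lambda=G_\lambda^{1/2}a_z,\qquad\hat f_x^\lambda=G_\lambda^{-1/2}f_x^\lambda$$
are tame, since their mean squared norms are at most $1+3\Gamma^{-3}+\Gamma^{9-23}$. They satisfy $\lambda\cdot f_x(a_z)=\langle\hat f_x^\lambda,a_z^\lambda\rangle$. Define $w,b,b^{\lambda'},\hat g^{\lambda'}$ from $g,\beta$ in the same way.

The mean of $\|T(a_z\otimes b_{z'})\|^2$ is at most $s_0+3\Gamma^{-23}$. Apply (C) in $z$ for each $z'$ with $\|b_{z'}\|\le2$, and then apply it to the mean over $z$ as a function of $z'$. This shows that $\|T(a_z\otimes b_{z'})\|^2\le s_1:=s_0+3\Gamma^{-20}$, except with probability $3\cdot2^{-\Gamma^2}$. The quantity never exceeds $\Gamma^{52}$, so
$$\mathbb E_{z,z'}\|T(a_z\otimes b_{z'})\|^{2j}\le2s_1^j\qquad(j\le\Gamma).\tag{B.4}$$

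**Step 4: a tensor power with small mutual information.** We use an entropy pigeonhole argument, in the spirit of information-theoretic de Finetti theorems [22].

Let $Z_0$ be the set where $\|u_x\|^2$ and $\|w_x\|^2$ are within $\Gamma^{-9}$ of $1$. Its probability is at least $1-2^{1-\Gamma^2}$. Let $\hat u,\hat w$ be the normalized vectors on $Z_0$. Let $I_m$ be the mutual information between the two halves of $\rho_{Z_0}(\hat u^{\otimes m}\otimes\hat w^{\otimes m})$. Put $t_0=2\lceil\sqrt\Gamma\rceil$. We claim that for some even $t\in[t_0,2^{4n}t_0]$, the number $m=(M+1)t$ satisfies
$$I_m\le4nm.\tag{B.5}$$

In case (a), let $h(m)=H(\rho_{Z_0}((\hat u\otimes\hat w)^{\otimes m}))/m\in[0,2n^2]$. Among $t=2^jt_0$ with $0\le j<n$, one has $h(m)-h(2m)\le2n$. Two blocks of $m$ copies of $\hat u\otimes\hat w$ have mutual information $2m(h(m)-h(2m))$. Discarding subsystems gives (B.5).

In case (b), let $h(m)=H(\rho_{Z_0}(\hat w^{\otimes m}))/m\in[0,n^2/\log n]$. Among $t=n^{4j}t_0$ with $0\le j<\lceil n/\log n\rceil$, one has $h(m)-h(n^4m)\le n$. Strong subadditivity and the Araki–Lieb inequality give
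$$H(\hat w^{\otimes m}\mid\hat u^{\otimes m})\ge n^{-4}H(\hat w^{\otimes n^4m}\mid\hat u^{\otimes m})\ge m\,h(n^4m)-2m .$$
Hence $I_m\le(n+2)m$, which proves the claim.

Fix this $t$ and $m$. We have $2m\le\Gamma$.

**Step 5: factoring polynomials.** Say that $p$ has *weight* $k$ if $p=\sum_{j\le k}\eta^jp_j(\zeta,\zeta')$, with $p_j$ homogeneous of degree $k-j$ in each argument. Write $\|p\|$ for its supremum on $\mathcal D$, and define the kernel
$$[p](x;z,z')=p\big(f_x(a_z),\,g_x(b_{z'}),\,e_x(a_z,b_{z'})\big).$$

*Claim.* If $p$ has weight $k\le m$, there is a factorization
$$[p]=\langle\xi_x^p,\mathbf a_z^p\otimes\mathbf b_{z'}^p\rangle,\qquad\|\xi^p\|_{L_2}\le2^t\|p\|,\qquad\mathbb E\|\mathbf a^p\|^4,\ \mathbb E\|\mathbf b^p\|^4\le3.\tag{B.6}$$

First consider the tail $e_x$. In the orthonormal monomial bases of the symmetric powers, the form $e_x(a,b)^j$ is diagonal with entries $\prod_is_i^{k_i}$, where $\sum_ik_i=j$. Thus $e_x(a,b)^j=\langle e_x^{(j)},a^{\otimes j}\otimes b^{\otimes j}\rangle$ with
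$$\sum_j(r/2)^j\|e_x^{(j)}\|^2=\prod_i(1-rs_i^2/2)^{-1}\le e^r .$$
Since $2/r\le(\vartheta\kappa)^2$, we get $\|e_x^{(j)}\|^2\le e^r(\vartheta\kappa)^{2j}$. Cauchy's estimate in $\eta$ gives $|p_j|\le\|p\|(\vartheta\kappa)^{-j}$ on $\mathcal K\times\mathcal K'$.

Now apply Lemma 7 in both arguments of $p_j$, with measures $\nu,\nu'$:
$$[p]=\sum_{j\le k}\binom{k-j+r-1}{k-j}^2\iint p_j(\zeta,\zeta')\,\langle\hat f_x^\lambda,a_z^\lambda\rangle^{k-j}\langle\hat g_x^{\lambda'},b_{z'}^{\lambda'}\rangle^{k-j}\langle e_x^{(j)},a_z^{\otimes j}\otimes b_{z'}^{\otimes j}\rangle\,d\nu\,d\nu' .$$
Take
$$\mathbf a_z^p=\frac1{\sqrt{k+1}}\bigoplus_{j\le k}\bigoplus_{(\zeta,\lambda)}\sqrt{\nu(\zeta,\lambda)}\;(a_z^\lambda)^{\otimes(k-j)}\otimes a_z^{\otimes j},$$
define $\mathbf b^p$ likewise, and collect the remaining factors in $\xi^p$. The fourth-moment bounds follow from (B.1), Hölder's inequality and Jensen's inequality. The same estimates give
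$$\|\xi^p\|_{L_2}^2\le3(m+1)^{4r+3}e^r\|p\|^2\le4^t\|p\|^2,$$
because $r\le\Gamma^{1/4}$ and $t\ge\sqrt\Gamma$. This proves the claim.

**Step 6: comparison.** Expand $\Psi^m=\Psi^{Mt}(\chi+(\Psi-\chi))^t$. Collect the terms with at least $t/2$ factors of $\chi$ to write
$$\Psi^m=\chi^{t/2}q+p .$$
The weights of $q$ and $p$ are $m-t/2$ and $m$. Every term of $p$ contains $(\Psi^{2M}(\Psi-\chi))^{t/2}$ and $t/2$ further factors of size at most $4$. By (B.3),
$$\|q\|\le2\cdot4^t,\qquad\|p\|\le(48\vartheta)^{t/2}\le2^{-4t}.$$

Define
$$\tilde u_z=u_z^{\otimes m}\oplus2^{-t}\mathbf a_z^p,\qquad\tilde w_z=w_z^{\otimes m}\oplus2^{-t}\mathbf b_z^p,\qquad\tilde\xi_x=(u_x^{\otimes m}\otimes w_x^{\otimes m})\oplus(-4^t\xi_x^p),$$
where $\tilde\xi_x$ vanishes on the two mixed blocks of the tensor product. Since $[\Psi]=\langle u_x,u_z\rangle\langle w_x,w_{z'}\rangle$,
$$\langle\tilde\xi_x,\tilde u_z\otimes\tilde w_{z'}\rangle=[\Psi^m-p]=\kappa^{-t/2}\langle\xi_x,T(a_z\otimes b_{z'})\rangle^{t/2}\,[q].$$
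The left side identifies the trace norm of this kernel as a fidelity, by (F1). We bound it using the right side, with (B.4), (B.6) and Cauchy–Schwarz:
$$F\big(\rho(\tilde\xi),\,\rho(\tilde u)\otimes\rho(\tilde w)\big)\le F_0:=5\cdot8^t\,(s_1/\kappa^2)^{t/4}.\tag{B.7}$$

Let $\omega$ be the average over $Z_0$ of the normalized product states $\tilde u_x\otimes\tilde w_x$. It has three properties.

1. Its marginals are at most $4\rho(\tilde u)$ and $4\rho(\tilde w)$. Indeed, $\Pr[Z_0]\ge1/2$, and both squared norms are at least $1/2$ on $Z_0$.
2. $\|\omega-\rho(\tilde\xi)\|_1=o(1)$. All the added blocks have $L_2$ norm $O(2^{-t})$. On $Z_0$, the norms $\|u_x\|^m$ and $\|w_x\|^m$ are $1+o(1)$. The complement of $Z_0$ contributes $o(1)$ by (B.1) and Cauchy–Schwarz.
3. Its mutual information is at most $4nm+1$. Indeed, $\omega$ is within $O(2^{-t})$ in trace norm of the state in Step 4. The two states are supported on a product of local spaces of dimension $2^{O(n^4m)}$, because $\tilde u_z,\tilde w_z$ are linear in $a_z^{\otimes m},b_z^{\otimes m}$. Apply Fannes' inequality and (B.5).

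Apply (F2) to the operators in (B.7), with $\sqrt\theta=1/(10F_0)$. By properties 1 and 2, the resulting projector accepts $\omega$ with probability at least $0.8$. It accepts the product of the marginals of $\omega$ with probability at most $160F_0^2$. Data processing for relative entropy and property 3 now give
$$\log\frac1{160F_0^2}\le2(4nm+2).$$
Substituting $F_0$ and $m=(M+1)t$ yields
$$\log(\kappa^2/s_1)\le16(M+1)n+13 .$$
The right side does not involve $C_1$. Since $\kappa\ge\tau/2$ and $s_1=s_0+3\Gamma^{-20}$, a large enough $C_1$ gives $s_0\ge2^{-O(n)}\tau^2$. ∎

### B.3 Proof of Lemma 2

Fix $0\preceq E\preceq I$, and let $\Delta_x=(I\otimes\langle\beta_x|)E(I\otimes|\beta_x\rangle)$. Write $\bar\Delta$ and $\bar\alpha$ for the means. It suffices to prove
$$\mathbb E\operatorname{tr}\alpha_x\Delta_x\le D\operatorname{tr}\bar\alpha\bar\Delta+2Ds.\tag{B.8}$$
Put $G=\bar\Delta+sI$, and define
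$$E'=sG^{-1/2}EG^{-1/2},\quad\Delta_x'=sG^{-1/2}\Delta_xG^{-1/2},\quad\alpha_x'=G^{1/2}\alpha_xG^{1/2},\quad\sigma'=G^{1/2}\sigma G^{1/2}.$$
Then $0\preceq E'\preceq I$, $\mathbb E\Delta_x'\preceq sI$ and $\alpha_x'\preceq\sigma'$. Set $t_x=\operatorname{tr}\alpha_x'\ge s$ and $q_x=\operatorname{tr}(\alpha_x'\Delta_x')/t_x$. We have
$$\operatorname{tr}\alpha_x\Delta_x=q_xt_x/s,\qquad\mathbb Et_x=\operatorname{tr}\bar\alpha\bar\Delta+s .$$
Since $\operatorname{tr}\alpha_x\Delta_x\le1$, inequality (B.8) follows once we show that $X_1=\{x:q_x\ge Ds\}$ has probability at most $s$.

For $x\in X_1$ we first find unit vectors $\phi_x$, spanning a small space, with
$$\langle\phi_x,\Delta_x'\phi_x\rangle\ge2^{-2n}q_x .$$
In case (a), take a suitable eigenvector in the support of $\alpha_x'$. All these vectors lie in the support of $\sigma'$, which has dimension at most $2^{n^2}$.

In case (b), let $\phi$ purify $\sigma'$, and extend $\Delta_x'$ by the identity on the purifying space. Take $\phi_x$ proportional to $(\Delta_x')^n\phi$. Since $\Delta_x'$ is linear in $|\beta_x\rangle\langle\beta_x|$, these vectors span at most $d^{2n}\le2^{n^4}$ dimensions. The moments $m_j=\operatorname{tr}\sigma'(\Delta_x')^j$ are log-convex. They satisfy $m_0\le2^{n^2+1}$ and, by Jensen's inequality, $m_{2n}\ge t_xq_x^{2n}$. Hence
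$$\langle\phi_x,\Delta_x'\phi_x\rangle=\frac{m_{2n+1}}{m_{2n}}\ge\Big(\frac{m_{2n}}{m_0}\Big)^{1/(2n)}\ge2^{-2n}q_x .$$

Lemma 1 therefore applies to $(\phi_x,\beta_x)$ on any nonempty subset of $X_1$, with $T=\sqrt{E'}$ and $\tau^2=2^{C_0n+1}s$. It returns a set $Z$ of relative probability at least $2^{-K/2}$ with $\|\mathbb E_{z\in Z}\Delta_z'\|\ge2s$. Since $\|\mathbb E\Delta_x'\|\le s$ and $\|E'\|\le1$, this forces
$$\|\rho_Z(\beta)-\rho(\beta)\|_1\ge s .$$

Suppose $\Pr[X_1]>s$. Remove such sets from $X_1$ until less than $s/2$ probability remains. The removed sets, together with the complement of their union, form a partition with at most $(2/s)2^{K/2}+1\le2^K$ parts. The sum in Definition 3.1 is at least $s^2/2$. This contradicts stability. ∎

### B.4 Proof of Lemma 3

For a positive operator of trace at most $1$, write $\hat\rho=\rho\oplus(1-\operatorname{tr}\rho)$. Assign to a rectangle the sum of $H(\hat\rho)$ over its row and column ensembles. We have $H(\hat\rho)\le2\log\operatorname{tr}\sqrt{\hat\rho}$. The trace norm bound after (A.1) thus places this potential in $[0,4R+8]$.

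If the row ensemble is not stable, Alice announces her part in a fixed violating partition, using $K$ bits. The expected row entropy falls by the Holevo quantity of the partition. By Pinsker's inequality, this is at least $\epsilon^2/2$.

The expected column entropy does not increase. To see this, view $(\mathbf 1,Q)/\sqrt2$ as a vector in $L_2(Z)\otimes L_2(W)\otimes\mathbb C^2$. The column ensemble's mean has the same nonzero spectrum as this vector's reduced operator on $L_2(W)$. That operator is the average of the corresponding operators over Alice's parts, so concavity of entropy applies.

Bob proceeds symmetrically if only the column ensemble is unstable. The conditional distribution always remains a product. The expected number of steps before reaching a stable rectangle is at most $2(4R+8)/\epsilon^2$. Stop after $1/\delta$ times this number and apply Markov's inequality. ∎

### B.5 Proof of Lemma 4

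Work on the stable rectangle $Z\times W$, and put $\epsilon=s^2/4$. Let $\bar Q$ be the mean of $Q$ and $S_0=Q-\bar Q$. For large $C$ we have $s\ge2^{-n^2}$, $R+1\le2^n$ and $1/\varepsilon\le2^n$.

**Step 1: small operator norm and low rank.** Let $g\in L_2(W)$ be a real unit vector. The function $h(x)=\mathbb E_yQ(x,y)g(y)$ is a quadratic form of norm at most $2$ in the row ensemble. Partitioning by the sign of $h-\mathbb Eh$ gives $\mathbb E|h-\mathbb Eh|\le2\epsilon$. Since $|h|\le1$, it follows that $\|h-\mathbb Eh\|_2\le2\sqrt\epsilon$.

The symmetric argument gives $\|\mathbb E_xQ(x,\cdot)-\bar Q\|_2\le2\sqrt\epsilon$. Together these imply
$$\|S_0\|_{\rm op}\le4\sqrt\epsilon=2s .$$

Let $S$ retain the $d=\lceil8\cdot4^{R+1}/\varepsilon^2\rceil$ largest singular values of $S_0$. The trace norm of $S_0$ is at most $2^{R+1}$, so $\|S_0-S\|_2^2\le\varepsilon^2/8$. Also $\|S\|_2^2=\mathbb E[SS_0]$ and $|\mathbb ES|\le\|S\|_{\rm op}\le2s$. Therefore
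$$\operatorname{Var}Q\le|\mathbb E[SQ]|+2s+\varepsilon^2/8.\tag{B.9}$$
The rows of $S/2$ are images of the row ensemble under a fixed contraction. They form a $(K,\epsilon)$-stable ensemble in dimension at most $d$. The same holds for the columns.

**Step 2: identifying two copies of an input by a bounded operator.** Define
$$\Phi_\ell(x,x';y,y')=S(x,y)\,v_\ell(x',y').$$
This is a vector in $L_2(Z^2)\otimes\mathcal H_A\otimes\mathbb C^2\otimes\mathcal H_B\otimes L_2(W^2)$. Let $\mathsf m_X$ restrict functions to $x=x'$, and let $\mathsf m_Y$ restrict them to $y=y'$. These maps may have very large norm. We claim that there is an operator
$$\mathsf L_X:L_2(Z^2)\otimes\mathcal H_A\to L_2(Z)\otimes\mathcal H_A,\qquad\|\mathsf L_X\|\le\sqrt D,$$
such that for all $\ell$,
$$\|(\mathsf m_X-\mathsf L_X)\Phi_\ell\|\le\theta:=2\sqrt{2Ds(R+1)}.\tag{B.10}$$

Put $v=(R+1)^{-1/2}\sum_\ell v_\ell\otimes|\ell\rangle$. Regard $v(x,\cdot)$ as a unit vector with a register $L_2(W)$, and let $\alpha_x$ be its reduced state after tracing out $\mathcal H_A$. By (A.1),
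$$v(x,\cdot)=\sum_\pi(a_\pi(x)\otimes I)\phi_\pi,$$
with fewer than $2^{R+1}$ fixed vectors $\phi_\pi$ of norm at most $1$. Hence
$$\alpha_x\preceq\sigma:=2^{R+1}\sum_\pi\operatorname{tr}_{\mathcal H_A}|\phi_\pi\rangle\langle\phi_\pi|,\qquad\operatorname{tr}\sigma\le4^{R+1}.$$
Without entanglement, each summand has rank at most $1$. By the choice of $n$, Lemma 2 applies to $\alpha_x$ and $\beta_x=S(x,\cdot)/2$. We use case (a) without entanglement and case (b) with it.

View $\frac12S(x,y)v(x',y')$ and its restriction to $x=x'$ as matrices $\mathsf Y$ and $\mathsf Y_0$. Their rows are indexed by Alice's input registers and $\mathcal H_A$, and their columns by all other registers. Up to transposition, $\mathsf Y^\dagger\mathsf Y$ and $\mathsf Y_0^\dagger\mathsf Y_0$ are the product and joint operators in Lemma 2. Thus
$$\mathsf Y_0^\dagger\mathsf Y_0\preceq D\,\mathsf Y^\dagger\mathsf Y+E,\qquad E\succeq0,\qquad\operatorname{tr}E\le2Ds .$$
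The map $(\sqrt D\,\mathsf Yh,\sqrt Eh)\mapsto\mathsf Y_0h$ is therefore a well-defined contraction. Extending it gives $\mathsf Y_0=\sqrt D\,J_1\mathsf Y+J_2\sqrt E$ for contractions $J_1,J_2$. Taking $\mathsf L_X=\sqrt D\,J_1$ proves (B.10).

By symmetry there is $\mathsf L_Y$, acting on $L_2(W^2)\otimes\mathcal H_B$, with the same bounds.

**Step 3: following the protocol.** Define
$$e_X(\ell)=\|(\mathsf m_X-\mathsf L_X)\mathsf m_Y\Phi_\ell\|,\qquad e_Y(\ell)=\|(\mathsf m_Y-\mathsf L_Y)\mathsf m_X\Phi_\ell\| .$$
Both are at most $\theta$ at $\ell=0$, because $v_0$ does not depend on the inputs.

Suppose step $\ell$ is Bob's. Then $\mathsf m_Y\Phi_\ell=S(x,y)v_\ell(x',y)$ is obtained from $\mathsf m_Y\Phi_{\ell-1}$ by a unitary on $\mathbb C^2\otimes\mathcal H_B\otimes L_2(W)$. This unitary commutes with $\mathsf m_X-\mathsf L_X$, so $e_X$ is unchanged. Likewise, Alice's steps leave $e_Y$ unchanged.

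Operators labeled $X$ and $Y$ act on different registers, so
$$(\mathsf m_X-\mathsf L_X)\mathsf m_Y-(\mathsf m_Y-\mathsf L_Y)\mathsf m_X=\mathsf L_Y(\mathsf m_X-\mathsf L_X)-\mathsf L_X(\mathsf m_Y-\mathsf L_Y).$$
By (B.10) and its counterpart, $|e_X(\ell)-e_Y(\ell)|\le2\sqrt D\,\theta$ for every $\ell$. Each step thus increases $\max(e_X,e_Y)$ by at most $2\sqrt D\,\theta$. Consequently,
$$e_Y(R)\le(2R+1)\sqrt D\,\theta\le9\cdot2^{3n/2}D\sqrt s\le9\cdot2^{-8n}.$$

**Step 4: conclusion.** We have $\mathbb E[SQ]=\langle\mathbf 1\otimes v_0\otimes\mathbf 1,\ \mathsf m_Y\mathsf m_X\Phi_R\rangle$. Replace $\mathsf m_Y$ by $\mathsf L_Y$, at a cost of $e_Y(R)$. Averaging over $x$ commutes with $\mathsf L_Y$. The function $\mathbb E_xS(x,y)v_R(x,y')$ has $L_2$ norm at most $\|S\|_{\rm op}\le2s$. Hence
$$|\mathbb E[SQ]|\le9\cdot2^{-8n}+2s\sqrt D .$$
Substituting into (B.9) gives $\operatorname{Var}Q\le\varepsilon^2/4$. ∎

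### B.6 Proofs of Corollaries 2 and 3

**Corollary 2.** For Problem 1, apply Theorem 1 with error $\varepsilon\sqrt\delta$, and use Markov's inequality.

For Problem 2, fix a layer $A$. We use the reduction to expectation values from [1]. Let $\mu$ be the state entering the layer. Let $\nu$ be obtained from $\mathcal P_0\varphi$ by undoing all later layers. Then $\partial_i\mathcal L=2\operatorname{Re}\langle\nu|\partial_iA|\mu\rangle$. This is twice the expectation of the contraction
$$E_i=|1\rangle\langle0|\otimes\partial_iA+|0\rangle\langle1|\otimes(\partial_iA)^\dagger$$
in the state $\gamma=(|0\rangle\mu+|1\rangle\nu)/\sqrt2$. The owner of the layer knows $E_i$, and each expectation is the bias of an $O(L\log N)$-qubit protocol. After rescaling $\varepsilon$, it suffices to estimate these expectations.

Publicly sample $J=\lfloor16\ln(2N')/\varepsilon^2\rfloor+1$ batches, each containing $\lceil\delta^{-1}\ln(4LJ/\delta)\rceil$ uniform indices. Use Theorem 1 separately for each sampled index to estimate its expectation within $\varepsilon/4$. Choose the individual failure probabilities so that they sum to at most $\delta/2$ over all $2L$ layers.

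The owner processes the batches in order, maintaining the hypothesis state of Lemma 5(i). If some estimate in a batch differs from the prediction by more than $3\varepsilon/4$, she makes one update with the corresponding $\pm E_i$. Otherwise she outputs the current predictions for all indices.

When all estimates are accurate, Lemma 5(i) guarantees that she stops within $J$ batches. Given the inputs, each batch is independent of the hypothesis it tests. A hypothesis that errs by more than $\varepsilon$ on more than a $\delta$ fraction of indices therefore meets such an index, except with probability $\delta/(4LJ)$. A union bound proves correctness.

There are $\mathrm{poly}(L,\log N,1/\varepsilon,1/\delta)$ calls to Theorem 1, which fits within the stated cost. The public randomness can be fixed by averaging. ∎

**Corollary 3.** Let $r(x,y)$ be the density of the joint distribution with respect to the product of its marginals. Under the joint distribution, $\mathbb E(\log r)_+\le k+1$. Thus $r\le\Lambda:=2^{2(k+1)/\delta}$, except with probability $\delta/2$. Use Corollary 2 for the product of the marginals, with failure probability $\delta/(2\Lambda)$. Under the joint distribution, the same protocol fails with probability at most $\delta$. ∎
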